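# Perturbation analysis under Jacobian uniqueness conditions: a characterization of the admissible convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Zhang showed that, for a finite dimensional conic program whose constraint set is $\mathcal C^2$-cone reducible and has a differentiable projection at strictly complementary points, the Jacobian uniqueness conditions persist along a locally unique, continuous branch of KKT points. The data are twice differentiable in the decision variable and, with their derivatives, jointly continuous in the variable and the parameter. We determine exactly the closed convex sets over which this conclusion holds for every problem. The criterion is that strict complementarity is an open condition and that the sigma term satisfies one inequality involving the B-subdifferential of the projection. It holds for finite products of cone reducible sets, $p$-order cones and Schatten $p$-norm cones ($1<p<\infty$), although strong regularity can fail there. It also holds for all definable closed convex cones in $\Re^3$. In particular it holds for the exponential cone, but it fails for the product of two exponential cones.

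**Key words.** Jacobian uniqueness conditions; KKT system; strict complementarity; metric projection; exponential cone.

**AMS Subject Classifications.** 49K40, 90C31, 49J53

## 1 Introduction

This paper concerns the problem
$$(\mathrm P):\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad G(x)\in K,\tag{1.1}$$
in which $X,Y$ are finite dimensional Euclidean spaces, $f:X\to\Re$ and $G:X\to Y$ are of class $\mathcal C^2$, and $K\subset Y$ is closed and convex. With $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, a KKT point is a solution of
$$\nabla_xL(x,\lambda)=0,\qquad \lambda\in\mathcal N_K(G(x)).\tag{1.2}$$
The Jacobian uniqueness conditions add constraint nondegeneracy, strict complementarity and the second order sufficient condition to (1.2). Whether they survive a perturbation of the data depends on $K$.

For nonlinear programming, Robinson [14] proved that they do, along a locally unique and continuous branch of KKT points. No differentiability in the parameter is needed.

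For $\mathcal C^2$-cone reducible sets, Yin and Zhang [19, Theorem 3.1] obtained the same conclusion. They assume that the projection $\Pi_K$ is differentiable at strictly complementary points [19, Assumption 2.1], and they check this for five families of cones. By a result of Shapiro [17], the assumption holds for all $\mathcal C^2$-cone reducible sets.

For $\mathcal C^2$-partly smooth sets, the corresponding sensitivity theory is due to Lewis [8]. Hang and Sarabi [6] and Ouyang and Milzarek [12] related strict complementarity to continuous differentiability of the proximal mapping for decomposable functions. In these settings the KKT system is locally a smooth equation.

For general convex sets, recent results impose conditions on the limits of curvature at all nearby points. Rockafellar [15] characterized strong variational sufficiency by the quadratic bundle. Benko and Rockafellar [1] showed that, with a constraint qualification, it gives a continuous branch of minimizers. Gfrerer and Outrata [5] characterized Lipschitzian primal-dual stability through the bundle. Further characterizations under structural assumptions are in [10, 11, 13]. To our knowledge, it has not been determined for which sets the classical conditions, checked at a single point, are enough.

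We settle this question without changing the definitions of [19]. Let $\lambda_0\in\operatorname{ri}\mathcal N_K(y_0)$. Theorem 3.1 states that the conclusion of [19, Theorem 3.1] holds for every problem with $G(x_0)=y_0$ and multiplier $\lambda_0$ if and only if

- strict complementarity holds at all points of $\operatorname{gph}\mathcal N_K$ near $(y_0,\lambda_0)$, and
- $\min\{\Upsilon(Pw),\Upsilon(-Pw)\}\le\langle Pw,w-Pw\rangle$ for all $P\in\partial_B\Pi_K(y_0+\lambda_0)$ and $w\in Y$, where $\Upsilon$ is the negative of the sigma term.

The theorem also characterizes the uniqueness part of the conclusion separately. It covers cases that the implicit function theorem and strong regularity cannot reach. The projection may be nondifferentiable (Example 4.4), and the multiplier may fail to be Lipschitz continuous in the parameter (Example 4.1).

Section 2 gives the definitions and two lemmas on the projection. Section 3 proves the main theorem. Section 4 applies it to specific sets and to Cartesian products, and Section 5 concludes.

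## 2 Jacobian uniqueness conditions over a closed convex set

Write $\Pi=\Pi_K$. A *pair* is an element $(y,\lambda)$ of $\operatorname{gph}\mathcal N_K$. Pairs correspond homeomorphically to points $z=y+\lambda\in Y$, with $y=\Pi(z)$. A pair is *strictly complementary* if $\lambda\in\operatorname{ri}\mathcal N_K(y)$. In that case its critical cone $\mathcal T_K(y)\cap\lambda^\perp$ equals the subspace $\operatorname{lin}\mathcal T_K(y)=(\operatorname{span}\mathcal N_K(y))^\perp$.

Let $\mathcal T^2_K(y,h)$ be the outer second order tangent set. It consists of all $\omega$ such that $\operatorname{dist}(y+t_kh+\frac12t_k^2\omega,K)=o(t_k^2)$ for some $t_k\downarrow0$. Let $\sigma$ denote the support function, with $\sigma(\lambda,\emptyset)=-\infty$. For a pair with $z=y+\lambda$, put
$$\Upsilon_z(h):=\begin{cases}-\sigma(\lambda,\mathcal T_K^2(y,h)),&h\in\mathcal T_K(y)\cap\lambda^\perp,\\ +\infty,&\text{otherwise,}\end{cases}\qquad q_z(h):=\liminf_{\substack{t\downarrow0,\ h'\to h\\ y+th'\in K}}\frac{-2\langle\lambda,h'\rangle}{t}.$$
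The function $q_z$ is the second subderivative of the indicator of $K$ [16]. Both functions are positively homogeneous of degree two and vanish at $0$. Taking $h'=h+\frac12t_k\omega+o(t_k)$ shows that
$$0\le q_z\le\Upsilon_z.\tag{2.1}$$

**Definition 2.1** Let $(x_0,\lambda_0)$ be a KKT point of (P). Put $y_0=G(x_0)$, $z_0=y_0+\lambda_0$, $A=DG(x_0)$ and $H=\nabla^2_{xx}L(x_0,\lambda_0)$. The *Jacobian uniqueness conditions* hold at $(x_0,\lambda_0)$ if

(i) $AX+\operatorname{lin}\mathcal T_K(y_0)=Y$, or equivalently $\ker A^*\cap\operatorname{span}\mathcal N_K(y_0)=\{0\}$;

(ii) $\lambda_0\in\operatorname{ri}\mathcal N_K(y_0)$;

(iii) $\langle d,Hd\rangle+\Upsilon_{z_0}(Ad)>0$ for all $d\ne0$.

Condition (i) makes the multiplier unique, so this is [19, Definition 2.6].

We use the following standard facts [3, 16]. The mappings $\Pi$ and $I-\Pi$ are nonexpansive, and $\theta:=\frac12\operatorname{dist}^2(\cdot,K)$ has gradient $I-\Pi$. Wherever $D\Pi$ exists, it is self-adjoint and $0\preceq D\Pi\preceq I$. The B-subdifferential $\partial_B\Pi(z)$ is the nonempty compact set of limits of derivatives $D\Pi(z_k)$ with $z_k\to z$. If $\Omega$ is open and convex and $\zeta,\zeta'\in\Omega$, then by [3, Proposition 2.6.5]
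$$\Pi(\zeta')-\Pi(\zeta)=R(\zeta'-\zeta)\tag{2.2}$$
for some $R$ in the closed convex hull of the derivatives of $\Pi$ on $\Omega$.

For self-adjoint $P$ with $0\preceq P\preceq I$, define
$$Q_P(h):=\sup_{w\in Y}\{2\langle h,w\rangle-\langle w,Pw\rangle\}-\|h\|^2.\tag{2.3}$$
Then $Q_P(Pw)=\langle Pw,w-Pw\rangle\ge0$, and $Q_P=+\infty$ outside the range of $P$. The function $Q_P(h)$ is jointly lower semicontinuous in $(P,h)$ and nonincreasing in $P$. We set
$$m_z(h):=\min_{P\in\partial_B\Pi(z)}Q_P(h).$$
Up to a factor, these $Q_P$ form the quadratic bundle of [15]; see [5, Section 2.3]. The next lemma is known in substance (cf. [16, Chapter 13]), and we include its short proof.

**Lemma 2.1** *Suppose that $\Pi$ is differentiable at $z=y+\lambda$ with derivative $P$. Then $q_z=Q_P$, and for each $w\in Y$,*
$$\lim_{t\downarrow0}\frac{-2\langle\lambda,\Pi(z+tw)-y\rangle}{t^2}=Q_P(Pw).\tag{2.4}$$

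**Proof.** We have
$$\theta(z+tw)=\tfrac12\|\lambda\|^2+t\langle\lambda,w\rangle+\tfrac12t^2\langle w,(I-P)w\rangle+o(t^2).$$
If $y+th'\in K$, then $\theta(z+tw)\le\frac12\|\lambda+t(w-h')\|^2$, with equality when $y+th'=\Pi(z+tw)$. Hence, as $t\downarrow0$ and $h'\to h$,
$$-2\langle\lambda,h'\rangle/t\ \ge\ 2\langle h,w\rangle-\langle w,Pw\rangle-\|h\|^2+o(1).$$
Since $w$ is arbitrary, $q_z\ge Q_P$. In the equality case $h'\to Pw$. This gives (2.4), and therefore $q_z\le Q_P$. □

**Lemma 2.2** *Let $(y_0,\lambda_0)$ be a pair and $z_0=y_0+\lambda_0$. Let $A:X\to Y$ be linear and $H$ self-adjoint, with*
$$\langle d,Hd\rangle+m_{z_0}(Ad)>0\qquad\forall d\ne0.\tag{2.5}$$
*Then there are $r,c>0$ and an open ball $\Omega$ centered at $y_0+\lambda_0/r$ such that*
$$\langle d,Hd\rangle+r\langle Ad,(I-R)Ad\rangle\ge2c\|d\|^2\qquad\forall d\in X\tag{2.6}$$
*for every $R$ in the closed convex hull of the derivatives of $\Pi$ on $\Omega$.*

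**Proof.** Define $T_r(\zeta):=\Pi(\zeta)+r(\zeta-\Pi(\zeta))$. Since normal cones are cones, $\Pi\circ T_r=\Pi$, and $T_r$ has the Lipschitz inverse $T_{1/r}$. Also $T_r(y_0+\lambda_0/r)=z_0$.

Suppose that $R=D\Pi(\zeta)$ exists. Then $DT_r(\zeta)=R+r(I-R)$ is invertible, so the Lipschitz inverse $T_{1/r}$ is differentiable at $z=T_r(\zeta)$. Thus $P=D\Pi(z)$ exists and $P\,DT_r(\zeta)=R$. For $v\in Y$, put $h=Rv$ and $w=DT_r(\zeta)v$. Then $h=Pw$ and $w-h=r(v-h)$, so
$$r\langle v,(I-R)v\rangle=r\|v-h\|^2+Q_P(h).\tag{2.7}$$

It suffices to prove (2.6) for the derivatives themselves. Suppose that this fails for $r=k$, $c=1/k$ and every ball, for each $k\in\mathbb N$. By (2.7) there are points $z_k\to z_0$, derivatives $P_k=D\Pi(z_k)$, unit vectors $d_k$ and vectors $h_k$ with
$$\langle d_k,Hd_k\rangle+k\|Ad_k-h_k\|^2+Q_{P_k}(h_k)<2/k.$$
Along a subsequence, $d_k\to d$ and $P_k\to P\in\partial_B\Pi(z_0)$. As $Q_{P_k}\ge0$, we get $h_k\to Ad$. Lower semicontinuity gives $\langle d,Hd\rangle+Q_P(Ad)\le0$, contrary to (2.5). □

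## 3 Perturbation analysis of problem (P)

Let $\mathcal U$ be a metric space, and embed (P) as the member $u=u_0$ of the family
$$(\mathrm P_u):\qquad\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad G(x,u)\in K.\tag{3.1}$$
We always assume that $f$, $G$ and their first and second partial derivatives in $x$ are jointly continuous. The data need only be defined near the reference point $(x_0,u_0)$. The Lagrangian is denoted by $L(x,\lambda,u)$.

The conclusion of [19, Theorem 3.1] has two parts.

**(U)** There are open neighborhoods $M$ of $u_0$ and $N$ of $(x_0,\lambda_0)$, and a continuous mapping $\mathcal Z=(x(\cdot),\lambda(\cdot)):M\to N$ with $\mathcal Z(u_0)=(x_0,\lambda_0)$, such that $\mathcal Z(u)$ is the only KKT point of $(\mathrm P_u)$ in $N$.

**(J)** The neighborhoods in (U) can be chosen so that, for all $u\in M$, $x(u)$ is an isolated local minimizer of $(\mathrm P_u)$ and the Jacobian uniqueness conditions hold at $\mathcal Z(u)$.

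**Definition 3.1** Let $(y_0,\lambda_0)$ be a strictly complementary pair. A family (3.1), with any $X$ and $\mathcal U$, is *based at* $(y_0,\lambda_0)$ if $G(x_0,u_0)=y_0$ and the Jacobian uniqueness conditions for $(\mathrm P_{u_0})$ hold at $(x_0,\lambda_0)$. The set $K$ is *JU-stable at* $(y_0,\lambda_0)$ if every such family satisfies (U) and (J). It is *JU-stable* if this holds at every strictly complementary pair.

We need two lemmas. The first adapts Rockafellar's convexification of the augmented Lagrangian [15] to the parameterization (3.1). It requires no constraint qualification.

**Lemma 3.1** *Let $(x_0,\lambda_0)$ be a KKT point of $(\mathrm P_{u_0})$ satisfying (2.5), in the notation of Definition 2.1. Then there are $c>0$, open balls $B,B'$ centered at $x_0,\lambda_0$, and an open neighborhood $M$ of $u_0$ with the following property. If $u\in M$ and $(x,\lambda)\in B\times B'$ is a KKT point of $(\mathrm P_u)$, then*
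$$f(x',u)\ge f(x,u)+\tfrac c2\|x'-x\|^2\quad\text{for all }x'\in B\text{ with }G(x',u)\in K,\tag{3.2}$$
*and, with $z=G(x,u)+\lambda$,*
$$\langle d,\nabla^2_{xx}L(x,\lambda,u)d\rangle+q_z(D_xG(x,u)d)\ge c\|d\|^2\qquad\forall d\in X.\tag{3.3}$$

**Proof.** Take $r,c,\Omega$ from Lemma 2.2. For fixed $(\lambda,u)$, set
$$\ell(x):=f(x,u)+r\,\theta\big(G(x,u)+\lambda/r\big)-\frac{\|\lambda\|^2}{2r},\qquad \nu(x):=r(I-\Pi)\big(G(x,u)+\lambda/r\big).$$
Then $\nabla\ell(x)=\nabla_xL(x,\nu(x),u)$. As $(x,\lambda,u)\to(x_0,\lambda_0,u_0)$, the point $G(x,u)+\lambda/r$ enters $\Omega$ and $\nu(x)\to\lambda_0$.

Let $x,x'\in B$ and $\Delta=x'-x$. Let $H'$ and $A'$ be the averages of $\nabla^2_{xx}L(\cdot,\nu(x),u)$ and $D_xG(\cdot,u)$ over $[x,x']$. By (2.2), $\nu(x')-\nu(x)=r(I-R)A'\Delta$ with $R$ as in Lemma 2.2. Therefore
$$\langle\nabla\ell(x')-\nabla\ell(x),\Delta\rangle=\langle\Delta,H'\Delta\rangle+r\langle D_xG(x',u)\Delta,(I-R)A'\Delta\rangle.$$
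For small $B,B',M$, the operators $H'$, $A'$ and $D_xG(x',u)$ are uniformly close to $H$, $A$ and $A$. Since $\|I-R\|\le1$, (2.6) shows that the right side is at least $c\|\Delta\|^2$. So $\ell$ is strongly convex on $B$ with modulus $c$.

Now let $(x,\lambda)$ be a KKT point and $y=G(x,u)$. Then $\nu(x)=\lambda$, $\nabla\ell(x)=0$ and $\ell(x)=f(x,u)$. For all $x'\in B$ and $y'\in K$ it follows that
$$f(x,u)+\tfrac c2\|x'-x\|^2\le\ell(x')\le f(x',u)+\langle\lambda,G(x',u)-y'\rangle+\tfrac r2\|G(x',u)-y'\|^2.$$
The choice $y'=G(x',u)$ gives (3.2). Next take $x'=x+td$ and $y'=y+th'\in K$, with $t\downarrow0$ and $h'\to D_xG(x,u)d$. The right side becomes
$$f(x,u)+\tfrac12t^2\langle d,\nabla^2_{xx}L(x,\lambda,u)d\rangle-t\langle\lambda,h'\rangle+o(t^2),$$
which gives (3.3). □

**Lemma 3.2** *Let $(\bar x,\bar\lambda)$ be a KKT point of $(\mathrm P_{\bar u})$ at which constraint nondegeneracy holds, and let $u_k\to\bar u$.*

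*(i) If $x_k\to\bar x$ and $x_k$ is a local minimizer of $(\mathrm P_{u_k})$, then $x_k$ has a multiplier $\lambda_k$ for large $k$, and $\lambda_k\to\bar\lambda$.*

*(ii) If $\bar x$ is a strict local minimizer, then such points $x_k$ exist for large $k$.*

**Proof.** Put $\bar A=D_xG(\bar x,\bar u)$ and $\bar y=G(\bar x,\bar u)$. Nondegeneracy implies Robinson's constraint qualification, that is, $\ker\bar A^*\cap\mathcal N_K(\bar y)=\{0\}$. Since $\operatorname{gph}\mathcal N_K$ is closed, this qualification also holds at nearby feasible points of nearby problems.

(i) Multipliers exist under Robinson's qualification [2, Theorem 3.9]. If they were unbounded, a limit of $\lambda_k/\|\lambda_k\|$ would violate the qualification at $\bar x$. Each cluster point $\lambda$ is a multiplier at $\bar x$, so $\lambda-\bar\lambda\in\ker\bar A^*\cap\operatorname{span}\mathcal N_K(\bar y)=\{0\}$.

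(ii) By Robinson's stability theorem [2, Theorem 2.87], the distance from $\bar x$ to the feasible set of $(\mathrm P_u)$ is $O(\operatorname{dist}(G(\bar x,u),K))$. Hence $(\mathrm P_{u_k})$ has feasible points tending to $\bar x$. Fix a closed ball around $\bar x$ on which $\bar x$ is the unique minimizer, and let $x_k$ solve $(\mathrm P_{u_k})$ on this ball. Every cluster point of $\{x_k\}$ is feasible for $(\mathrm P_{\bar u})$ with value at most $f(\bar x,\bar u)$. Thus $x_k\to\bar x$, and $x_k$ is eventually interior to the ball. □

For a strictly complementary pair $(y_0,\lambda_0)$ with $z_0=y_0+\lambda_0$, we introduce three conditions. They involve only the set $K$.

**(S)** All pairs near $(y_0,\lambda_0)$ are strictly complementary.

**(N)** If pairs $(y_k,\lambda_k)$ tend to $(y_0,\lambda_0)$ and $\mu_k\in\operatorname{span}\mathcal N_K(y_k)$ tend to $\mu$, then $\mu\in\operatorname{span}\mathcal N_K(y_0)$.

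**(C)** $\min\{\Upsilon_{z_0}(Pw),\Upsilon_{z_0}(-Pw)\}\le\langle Pw,w-Pw\rangle$ for all $P\in\partial_B\Pi(z_0)$ and $w\in Y$.

Equivalently, (C) says that $\min\{\Upsilon_{z_0}(h),\Upsilon_{z_0}(-h)\}\le m_{z_0}(h)$ for all $h$. The main result is the following.

**Theorem 3.1** *Let $K\subset Y$ be any closed convex set and let $\lambda_0\in\operatorname{ri}\mathcal N_K(y_0)$.*

*(a) Every family based at $(y_0,\lambda_0)$ satisfies (U) if and only if (N) and (C) hold. In that case, for $u$ near $u_0$, $x(u)$ is an isolated local minimizer, the growth condition (3.2) holds at $x(u)$ with $c$ and $B$ independent of $u$, and constraint nondegeneracy and the second order sufficient condition hold at $\mathcal Z(u)$.*

*(b) $K$ is JU-stable at $(y_0,\lambda_0)$ if and only if (S) and (C) hold.*

*In both parts the conditions are already necessary for the families*
$$f(x,u)=\langle a,x\rangle+\tfrac12\langle x,Fx\rangle,\qquad G(x,u)=b+Ex,\qquad u=(a,F,b,E),\tag{3.4}$$
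*where $F$ is self-adjoint and $E$ is linear.*

**Proof.** *Step 1: sufficiency in (a).* Take a family based at $(y_0,\lambda_0)$. Applying Definition 2.1(iii) to $d$ and $-d$, and then using (C), we obtain (2.5). Let $c,B,B',M$ be given by Lemma 3.1, and put $N=B\times B'$.

After shrinking these neighborhoods, nondegeneracy holds at every KKT point of $(\mathrm P_u)$ in $N$, for $u\in M$. Otherwise there would be parameters $u_k\to u_0$, KKT points $(x_k,\lambda_k)\to(x_0,\lambda_0)$, and unit vectors
$$\mu_k\in\ker D_xG(x_k,u_k)^*\cap\operatorname{span}\mathcal N_K(G(x_k,u_k)).$$
By (N), a cluster point of $\{\mu_k\}$ would violate Definition 2.1(i).

Let $(x,\lambda)$ and $(x',\lambda')$ be KKT points of $(\mathrm P_u)$ in $N$. Applying (3.2) to each of them gives $x=x'$, and nondegeneracy then gives $\lambda=\lambda'$. By (3.2), $x_0$ is a strict local minimizer. So Lemma 3.2 provides a KKT point in $N$ for every $u$ in a smaller open neighborhood $M$. Call it $\mathcal Z(u)$.

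Fix $\bar u\in M$. By (3.2), both parts of Lemma 3.2 apply at $\mathcal Z(\bar u)$. For $u_k\to\bar u$ they give KKT points tending to $\mathcal Z(\bar u)$. These eventually lie in $N$, so they equal $\mathcal Z(u_k)$. Hence $\mathcal Z$ is continuous. Lemma 3.2(i) with $u_k=\bar u$ shows in the same way that no other local minimizers accumulate at $x(\bar u)$. The second order sufficient condition at $\mathcal Z(\bar u)$ follows from (3.3) and (2.1).

*Step 2: (U) for the families (3.4) implies (C).* Suppose that (C) fails for some $P$ and $w$. Put $h=Pw$ and $\eta=w-h$, so that
$$\langle h,\eta\rangle<\min\{\Upsilon_{z_0}(h),\Upsilon_{z_0}(-h)\}.\tag{3.5}$$
In particular $h\neq0$. Let $Y_0=\operatorname{lin}\mathcal T_K(y_0)$, which is the critical cone. Choose a subspace $X\subset Y$ with
$$h\in X,\qquad X+Y_0=Y,\qquad X\cap Y_0\subset\Re h.$$
If $h\in Y_0$, take $X=\Re h+Y_0^\perp$. Otherwise take a complement of $Y_0$ that contains $h$.

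Let $A:X\to Y$ be the inclusion, and choose a self-adjoint $H$ on $X$ with $Hh=-A^*\eta$. Consider (3.4) at $u_0=(-A^*\lambda_0,H,y_0,A)$. The point $(0,\lambda_0)$ is a nondegenerate, strictly complementary KKT point. The value $\Upsilon_{z_0}(Ad)$ is infinite unless $d\in\Re h$, and $\langle h,Hh\rangle=-\langle h,\eta\rangle$. So (3.5) gives Definition 2.1(iii), and the family is based at $(y_0,\lambda_0)$.

Take $z_k\to z_0$ with $D\Pi(z_k)\to P$. Choose $t_k\downarrow0$ so that
$$h_k:=\big(\Pi(z_k+t_kw)-\Pi(z_k)\big)/t_k\to h.$$
Let $(y_k,\lambda_k)$ and $(y_k',\lambda_k')$ be the pairs of $z_k$ and $z_k+t_kw$. With $\eta_k:=w-h_k\to\eta$, we have
$$y_k'=y_k+t_kh_k,\qquad\lambda_k'=\lambda_k+t_k\eta_k.$$
The linear maps $E\mapsto Eh$ and $F\mapsto Fh$, the latter on self-adjoint operators, are onto. Hence there are $A_k\to A$ and self-adjoint $H_k\to H$ with
$$A_kh=h_k,\qquad H_kh=-A_k^*\eta_k.$$
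Put $u_k=(-A_k^*\lambda_k,H_k,y_k,A_k)$, so that $u_k\to u_0$. Then $(0,\lambda_k)$ is a KKT point of $(\mathrm P_{u_k})$. So is $(t_kh,\lambda_k')$, because
$$G(t_kh,u_k)=y_k',\qquad -A_k^*\lambda_k+t_kH_kh+A_k^*\lambda_k'=0.$$
These two points are distinct and both tend to $(0,\lambda_0)$. Thus (U) fails.

*Step 3: (U) for the families (3.4) implies (N).* Suppose that (N) fails for $y_k,\lambda_k,\mu_k,\mu$. Then $\mu\ne0$. After moving $\lambda_k$ by at most $1/k$, we may assume $\lambda_k\in\operatorname{ri}\mathcal N_K(y_k)$. Let $X=Y$, and let $A$ and $A_k$ be the orthogonal projectors onto $\mu^\perp$ and $\mu_k^\perp$.

Since $\ker A^*=\Re\mu$ and $\Upsilon_{z_0}\ge0$, the Jacobian uniqueness conditions hold at $(0,\lambda_0)$ for $u_0=(-A\lambda_0,I,y_0,A)$. The parameters $u_k=(-A_k\lambda_k,I,y_k,A_k)$ tend to $u_0$. For each large $k$, all points $(0,\lambda_k+s\mu_k)$ with $|s|$ small are KKT points of $(\mathrm P_{u_k})$. So (U) fails, and (a) is proved.

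*Step 4: (S) implies (N).* Choose $\varepsilon>0$ such that all pairs with $\|y-y_0\|<\varepsilon$ and $\|\lambda-\lambda_0\|<\varepsilon$ are strictly complementary. Let $V$ be the open $\varepsilon$-ball around $\lambda_0$, and take sequences as in (N).

For large $k$, the set $\mathcal N_K(y_k)\cap V$ is nonempty, relatively closed and relatively open in the convex set $\operatorname{span}\mathcal N_K(y_k)\cap V$. The two sets therefore coincide. For a small fixed $s>0$ and large $k$, we get $\lambda_k+s\mu_k\in\mathcal N_K(y_k)$. In the limit, $\lambda_0+s\mu\in\mathcal N_K(y_0)$, which gives (N).

*Step 5: proof of (b).* Assume (S) and (C). By Step 4, part (a) applies. Condition (S) and the continuity of $\mathcal Z$ supply strict complementarity at $\mathcal Z(u)$ for $u$ near $u_0$. So (J) holds.

Conversely, assume (U) and (J) for the families (3.4) based at $(y_0,\lambda_0)$. Step 2 gives (C). Take $X=Y$, $x_0=0$ and $u_0=(-\lambda_0,I,y_0,I)$. For any pair $(y,\lambda)$, the point $(0,\lambda)$ is a KKT point for $u=(-\lambda,I,y,I)$. If the pair is close to $(y_0,\lambda_0)$, this point is $\mathcal Z(u)$, and (J) gives $\lambda\in\operatorname{ri}\mathcal N_K(y)$. This is (S). □

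**Remark 3.1** The theorem remains true, with the same proof, if $\Upsilon$ is replaced by $q$ in both Definition 2.1 and (C). Producing two nearby KKT points by a quadratic perturbation, as in Step 2, is in the spirit of Kojima's analysis of strong stability [7].

## 4 About specific convex sets

We say that $K$ *reduces* at $y_0$ to a closed convex set $C$ if, near $y_0$, $K=\Xi^{-1}(C)$ for a $\mathcal C^2$ mapping $\Xi$ with $D\Xi(y_0)$ onto. The set $C$ need not be a cone.

**Lemma 4.1** *Suppose that $K$ reduces at $y_0$ to $C$, and that $C$ is JU-stable at $(\Xi(y_0),\mu_0)$. Then $K$ is JU-stable at $(y_0,D\Xi(y_0)^*\mu_0)$.*

**Proof.** For $y\in K$ near $y_0$ and $h\in\mathcal T_K(y)$, the chain rules of [2, Proposition 3.33 and Section 3.4.4] give
$$\mathcal N_K(y)=D\Xi(y)^*\mathcal N_C(\Xi(y)),$$
$$\mathcal T_K^2(y,h)=D\Xi(y)^{-1}\big[\mathcal T^2_C(\Xi(y),D\Xi(y)h)-D^2\Xi(y)(h,h)\big].$$
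For $\lambda=D\Xi(y)^*\mu$, it follows that $\Upsilon^K(h)=\Upsilon^C(D\Xi(y)h)+\langle\mu,D^2\Xi(y)(h,h)\rangle$. With $h=D_xG\,d$, the last term is the difference between the Hessian forms of the Lagrangians for the constraints $\Xi\circ G\in C$ and $G\in K$.

The operator $D\Xi(y)^*$ is injective and has a left inverse depending continuously on $y$. Hence KKT points and each part of Definition 2.1 correspond under $\lambda=D\Xi(y)^*\mu$, and (U) and (J) transfer. □

**Cone reducible and partly smooth sets.** Call a strictly complementary pair *of type* (R) if $K$ reduces there to a set $C$ that satisfies (S) and $\partial_B\Pi_C=\{0\}$ at the corresponding pair. Then (C) is trivial for $C$. By Theorem 3.1 and Lemma 4.1, $K$ is JU-stable at every pair of type (R). Type (R) is preserved by finite Cartesian products.

If $K$ is $\mathcal C^2$-cone reducible, then $C$ is a pointed cone, $\Xi(y_0)=0$, and strict complementarity means $\mu_0\in\operatorname{int}C^\circ$. Thus $\Pi_C$ vanishes near $\mu_0$, and the pair is of type (R). This recovers [19, Theorem 3.1].

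If $K$ is $\mathcal C^2$-partly smooth, then near a strictly complementary pair $\operatorname{gph}\mathcal N_K$ coincides with the normal bundle of a $\mathcal C^2$ manifold $\mathcal M\subset K$ [4]. This gives (S). On the normal bundle, the $\mathcal C^1$ map $(y,\lambda)\mapsto y+\lambda$ has a Lipschitz inverse, so $\Pi$ is $\mathcal C^1$ near $z_0$ and $\partial_B\Pi(z_0)=\{P\}$.

Let $\varphi$ be a $\mathcal C^2$ parameterization of $\mathcal M$ with $\varphi(0)=y_0$, and write $\Pi(z_0+tw)=\varphi(t\xi+o(t))$. Since $D^2\varphi(0)(\xi,\xi)\in\mathcal T_K^2(y_0,Pw)$, formula (2.4) yields
$$Q_P(Pw)=-\langle\lambda_0,D^2\varphi(0)(\xi,\xi)\rangle\ge\Upsilon_{z_0}(Pw).$$
So (C) holds, and these sets are JU-stable too.

**The $p$-order and Schatten cones.** Let $\mathcal K_p=\{(t,W):\|W\|_p\le t\}$. Here $\|\cdot\|_p$ is the $\ell_p$ norm of a vector or the Schatten $p$-norm of a real rectangular matrix.

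**Proposition 4.1** *Every finite product of $\mathcal C^2$-cone reducible sets and cones $\mathcal K_p$, with exponents in $(1,\infty)$, is JU-stable.*

**Proof.** It suffices to show that every strictly complementary pair of $\mathcal K_p$ is of type (R). At interior points and at the vertex, the cone is $\mathcal C^2$-cone reducible. So let $t_0=\|W_0\|_p>0$.

For $p\ge2$ the function $\|\cdot\|_p^p$ is $\mathcal C^2$. In the matrix case, apply the fact that a symmetric $\mathcal C^2$ function of the eigenvalues is $\mathcal C^2$ [9] to the symmetric dilation of $W$. Thus $\Xi=t^p-\|W\|_p^p$ reduces $\mathcal K_p$ to a half-line.

Let $1<p<2$, and let $W_0$ have rank $j$. For $W$ near $W_0$, choose analytic orthonormal bases $U(W)$ and $V(W)$ of the spectral subspaces of $WW^T$ and $W^TW$ belonging to the eigenvalues near zero. The matrix $S(W)=U(W)^TWV(W)$ has singular values $\sigma_i(W)$, $i>j$. Its derivative at $W_0$ is $\Delta\mapsto U(W_0)^T\Delta V(W_0)$, which is onto. The function $\sum_{i\le j}\sigma_i(W)^p$ is analytic near $W_0$. Therefore
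$$\Xi(t,W)=\Big(S(W),\ \tfrac1p\big(t^p-\textstyle\sum_{i\le j}\sigma_i(W)^p\big)\Big)$$
reduces $\mathcal K_p$ to $C=\operatorname{epi}g$ at the origin, where $g=\frac1p\|\cdot\|_p^p$. In the vector case, let $S$ collect the coordinates that vanish at $W_0$.

The reduced multiplier is $\mu_0=(0,-\tau_0)$ with $\tau_0>0$. Since $g$ is differentiable, (S) holds for $C$. The conjugate $g^*=\frac1{p'}\|\cdot\|_{p'}^{p'}$ has exponent $p'>2$, so it is $\mathcal C^2$ with zero Hessian at $0$. The nearby pairs $(v,\mu)$ of $C$ have the form
$$\mu=\tau(\Gamma,-1),\qquad v=\big(\nabla g^*(\Gamma),\ \langle\nabla g^*(\Gamma),\Gamma\rangle-g^*(\Gamma)\big).$$
Hence $v$ is a $\mathcal C^1$ function of $\mu$ with zero derivative at $\mu_0$. As $I-\Pi_C$ is nonexpansive, the Lipschitz modulus of $\Pi_C$ at $\mu_0$ is zero. So $\partial_B\Pi_C(\mu_0)=\{0\}$. □

**Example 4.1** Minimize $x\in\Re$ subject to $(x,1,u)\in\mathcal K_{3/2}\subset\Re^3$. At $u=0$ the point $x_0=1$, $\lambda_0=(-1,1,0)$ is nondegenerate and strictly complementary, and it has no nonzero critical direction. Thus (U) and (J) hold. The last component of $\lambda(u)$ is
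$$\operatorname{sign}(u)\,|u|^{1/2}(1+|u|^{3/2})^{-1/3}.$$
So the KKT system is not strongly regular, and its solution mapping lacks the Aubin property.

**Planar sets and three dimensional cones.** "Definable" refers to an o-minimal structure on the real field [18]. Semialgebraic sets, power cones and the exponential cone are examples. A definable function of one variable is piecewise $\mathcal C^2$ and has one-sided limits in $[-\infty,\infty]$, and its derivatives are definable.

**Proposition 4.2** *Every definable closed convex set in $\Re^2$, and every definable closed convex cone in $\Re^3$, is JU-stable.*

**Proof.** Let $K\subset\Re^2$. If $K$ has empty interior, it is polyhedral. Interior points are trivial. If $\mathcal N_K(y_0)$ is two dimensional, then $\Pi$ is constant near $z_0$ and the pair is of type (R).

In the remaining case, choose orthonormal coordinates in which $y_0=0$ and $\lambda_0=(0,-\tau_0)$ with $\tau_0>0$. Locally $K=\operatorname{epi}g$, where $g$ is convex and $\mathcal C^1$, is $\mathcal C^2$ away from $0$, and satisfies $g(0)=g'(0)=0$. The nearby pairs are $y=(s,g(s))$, $\lambda=\tau(g'(s),-1)$ with $\tau>0$. So (S) holds.

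Let $\kappa\in[0,\infty]$ be the smaller of the two one-sided limits of $g''$ at $0$. For any real $\kappa'<\kappa$, the function $g(s)-\kappa's^2/2$ is convex near $0$. At nearby pairs we therefore have $q_z(h)\ge\tau\kappa'h_1^2$. Moreover, $q_z(h)=\infty$ unless $h_2=g'(s)h_1$.

Let $P=\lim D\Pi(z_k)$ with $z_k\to z_0$, and let $h=Pw\ne0$. Apply these two facts and Lemma 2.1 to the vectors $D\Pi(z_k)w$. Passing to the limit and letting $\kappa'\uparrow\kappa$, we obtain
$$h_2=0,\qquad\langle h,w-h\rangle\ge\tau_0\kappa h_1^2.$$
In particular $\kappa<\infty$. On the side where $g''\to\kappa$ we have $g(s)=\kappa s^2/2+o(s^2)$. So $(0,\kappa h_1^2)$ belongs to $\mathcal T^2_K(0,h)$ or to $\mathcal T^2_K(0,-h)$. This proves (C).

A closed convex cone in $\Re^3$ that is not pointed is polyhedral. A pointed one is cone reducible at its vertex. For its other points, choose linear coordinates $(v,\tau)\in\Re^2\times\Re$ with $\tau>0$ on $K\setminus\{0\}$. The map $\Xi(v,\tau)=v/\tau$ reduces $K$ to a definable planar set, and Lemma 4.1 applies. □

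The next two examples show that neither the dimension bound for cones nor definability can be dropped.

**Example 4.2** Let
$$K=\{(v_1,v_2,t,\tau):t,\tau\ge0,\ t\tau\ge\max\{v_1^2,v_2^2\}\}.$$
At $y_0=(0,0,0,1)$ the normal cone is the ray through $\lambda_0=(0,0,-1,0)$. At $(s,s,s^2,1)$ it is generated by $(2s,0,-1,-s^2)$ and $(0,2s,-1,-s^2)$. For $s\neq0$ its span contains $(1,-1,0,0)$, so (N) fails. Thus even (U) fails for some problem over this semialgebraic cone in $\Re^4$.

**Example 4.3** Let $K=\operatorname{epi}g$, where $g(0)=0$ and $g'(s)=\int_0^s(1+\cos(1/\rho))\,d\rho$. Since $g'(s)=s+O(s^2)$, the convex function $g$ is twice differentiable everywhere, with $g''(0)=1$.

For $\tau>0$, the map $(s,\tau)\mapsto(s+\tau g'(s),g(s)-\tau)$ has a nonsingular derivative and a Lipschitz inverse. So $\Pi$ is differentiable at all strictly complementary points. Condition (S) holds at all of them as well.

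The problem of minimizing $x_2-x_1^2/4-ux_1$ over $K$ satisfies the Jacobian uniqueness conditions at $x=0$, $u=0$. At $s_k=1/((2k+1)\pi)$ we have $g''(s_k)=0$. The point $(s_k,g(s_k))$ is stationary for $u_k=g'(s_k)-s_k/2\to0$, with multiplier $(g'(s_k),-1)$, but it is not a local minimizer. Hence, without reducibility, [19, Assumption 2.1] and (S) together do not imply JU-stability.

**Cartesian products and the exponential cone.** Condition (C) constrains only the smaller of $\Upsilon(h)$ and $\Upsilon(-h)$. In a product both values matter, and this forces the projection to be differentiable.

**Proposition 4.3** *Let $K$ be a definable closed convex set and $\lambda_0\in\operatorname{ri}\mathcal N_K(y_0)$. The following are equivalent:*

*(i) $K\times K$ is JU-stable at $((y_0,y_0),(\lambda_0,\lambda_0))$;*

*(ii) condition (S) holds, $P_0:=D\Pi(z_0)$ exists, $P\preceq P_0$ for all $P\in\partial_B\Pi(z_0)$, and $\Upsilon_{z_0}=Q_{P_0}$.*

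*Moreover, any finite product of definable closed convex sets satisfying (ii) is JU-stable at the product pair.*

**Proof.** For a definable set, $\operatorname{dist}(y+th+\frac12t^2\omega,K)/t^2$ has a limit as $t\downarrow0$. So the second order tangent set of a product is the product of those of the factors, and $\Upsilon$ is additive.

Under (ii), monotonicity in (2.3) gives $\Upsilon_{z_0}(Pw)=Q_{P_0}(Pw)\le Q_P(Pw)$. Summing over the factors gives (C) for the product, and (S) is inherited. Theorem 3.1 yields the last assertion, and in particular (i).

Assume (i), and omit the subscript $z_0$. Condition (S) for $K\times K$ implies (S) for $K$. Condition (C) for $K\times K$, applied to $\operatorname{diag}(P,P)$ and $(w,-w)$, gives
$$\Upsilon(h)+\Upsilon(-h)\le2m(h)\qquad\forall h\in Y.$$
On the other hand $m\le q$. Indeed, for a real $\beta<m(h)$, apply Lemma 3.1 to the scalar problem of minimizing $-\langle\lambda_0,h\rangle x-\beta x^2/2$ subject to $y_0+xh\in K$. Then (3.3) gives $q(h)>\beta$. Since $m$ is even, these inequalities and (2.1) yield
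$$\Upsilon=q=m.\tag{4.1}$$

The map $\Pi$ is definable and Lipschitz, hence directionally differentiable. Put
$$e_t(w):=t^{-2}\big(\theta(z_0+tw)-\theta(z_0)-t\langle\lambda_0,w\rangle\big).$$
As $t\downarrow0$, the gradients $\nabla e_t$ converge locally uniformly. So $e_t$ converges to a $\mathcal C^1$ function $e$, positively homogeneous of degree two, with $\nabla e(w)=w-\Pi'(z_0;w)$.

For $y_0+th'\in K$ we have $\theta(z_0+tw)\le\frac12\|\lambda_0+t(w-h')\|^2$. This gives $2e(w)\le q(h)+\|w-h\|^2$ for all $h$. Taking $h=Pw$ and using (4.1), we get
$$2e(w)\le\langle w,(I-P)w\rangle\qquad\forall P\in\partial_B\Pi(z_0).\tag{4.2}$$

Fix $w$ and $\varepsilon>0$. By (4.2), all derivatives $R$ of $\Pi$ near $z_0$ satisfy $\langle w,(I-R)w\rangle\ge2e(w)-\varepsilon$. For $z$ near $z_0$ and small $t>0$, (2.2) then gives
$$\theta(z+tw)+\theta(z-tw)-2\theta(z)=\int_0^t\langle\nabla\theta(z+sw)-\nabla\theta(z-sw),w\rangle\,ds\ge t^2(2e(w)-\varepsilon).$$
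Put $z=z_0+tv$, divide by $t^2$, and let $t\downarrow0$ and then $\varepsilon\downarrow0$. The result is
$$e(v+w)+e(v-w)\ge2e(v)+2e(w)\qquad\forall v,w\in Y.$$
Replacing $(v,w)$ by $(v+w,v-w)$ and using homogeneity gives the reverse inequality. So the continuous function $e$ obeys the parallelogram law and is a quadratic form.

It follows that $\Pi'(z_0;\cdot)$ is a linear map $P_0$. Since $\Pi$ is Lipschitz, $P_0$ is its Fréchet derivative. Now (4.2) reads $P\preceq P_0$, and (4.1) with Lemma 2.1 gives $\Upsilon=Q_{P_0}$. □

**Example 4.4** The exponential cone $K_e=\operatorname{cl}\{(a,b,c):b>0,\ be^{a/b}\le c\}$ is JU-stable by Proposition 4.2. Consider $y_0=(0,0,1)$ and $\lambda_0=(0,-1,0)$. Near $y_0$, the section $c=1$ is the epigraph of a function $g$ that vanishes for $a\le0$ and is the inverse of $b\mapsto b\log(1/b)$ for $a>0$. As $a\downarrow0$,
$$g(a)/a\to0,\qquad g(a)/a^2\to\infty.$$
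So the pair is strictly complementary. On the critical plane $h_b=0$, both $q_{z_0}$ and $\Upsilon_{z_0}$ equal $0$ for $h_a\le0$ and $+\infty$ for $h_a>0$. As $q_{z_0}$ is not even, Lemma 2.1 shows that $\Pi$ is not differentiable at $z_0$. Thus [19, Assumption 2.1] is not necessary for JU-stability.

By Proposition 4.3, $K_e\times K_e$ is not JU-stable. An explicit instance is
$$\min\ b_1+b_2+a_1^2+4a_1a_2+a_2^2+u(a_1+a_2)\quad\text{s.t.}\quad(a_i,b_i,1)\in K_e,\ i=1,2.$$
For $u=0$ the Jacobian uniqueness conditions hold at the origin with multiplier $(\lambda_0,\lambda_0)$, because the quadratic part is positive at nonzero points with $a_1,a_2\le0$. For $u>0$, the point $a_1=a_2=-u/6$, $b_1=b_2=0$ is stationary with the same multiplier. It is not a local minimizer, since the objective decreases when $(a_1,a_2)$ moves along $(1,-1)$.

## 5 Conclusion

For a closed convex set in finite dimensions, the perturbation theorem of Yin and Zhang holds for all problems at a strictly complementary pair exactly when (S) and (C) hold. Its uniqueness part holds exactly when (N) and (C) hold. Cone reducibility, differentiability of the projection and strong regularity are not necessary. The theorem extends to products of $p$-order and Schatten cones with $1<p<\infty$, and to each definable closed convex cone in $\Re^3$. For a definable set $K$, its validity over $K\times K$ forces $\Pi_K$ to be differentiable at the reference point, which explains why it fails for two exponential cones.

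## References

[1] M. Benko and R. T. Rockafellar, *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] D. Drusvyatskiy and A. S. Lewis, *Optimality, identifiability, and sensitivity*, Mathematical Programming 147 (2014): 467-498.

[5] H. Gfrerer and J. V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684.

[6] N. T. V. Hang and E. Sarabi, *Smoothness of subgradient mappings and its applications in parametric optimization*, arXiv:2311.06026.

[7] M. Kojima, *Strongly stable stationary solutions in nonlinear programs*, in: Analysis and Computation of Fixed Points, Academic Press, New York, 1980, 93-138.

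[8] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM Journal on Optimization 13 (2002): 702-725.

[9] A. S. Lewis and H. S. Sendov, *Twice differentiable spectral functions*, SIAM Journal on Matrix Analysis and Applications 23 (2001): 368-386.

[10] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

[11] B. S. Mordukhovich, P. Tang and C. Wang, *Complete characterizations of well-posedness in parametric composite optimization*, arXiv:2512.14124.

[12] W. Ouyang and A. Milzarek, *Variational properties of decomposable functions. Part I: Strict epi-calculus and applications*, arXiv:2311.07267.

[13] W. Ouyang and A. Milzarek, *Variational properties of decomposable functions. Part II: Strong second-order theory*, arXiv:2311.07276.

[14] S. M. Robinson, *Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms*, Mathematical Programming 7 (1974): 1-16.

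[15] R. T. Rockafellar, *Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality*, Mathematical Programming 198 (2023): 159-194.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] A. Shapiro, *Differentiability properties of metric projections onto convex sets*, Journal of Optimization Theory and Applications 169 (2016): 953-964.

[18] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Mathematical Journal 84 (1996): 497-540.

[19] Z. Yin and L. Zhang, *Perturbation analysis of a class of conic programming problems under Jacobian uniqueness conditions*, preprint, Dalian University of Technology.
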